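# A three-halves law for the criticality of wide, deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterji, Neyshabur and Sedghi bound test error by the joint *criticality* of a network, a measure that lets each module be rewound towards initialization and perturbed at its own noise level. We determine how small this measure can be for plain, bias-free ReLU networks of large depth $d$ at Kaiming initialization, when the width is sufficiently large in terms of the depth and the sample size.

Take any binary task whose inputs have a bounded density on the unit sphere of $\mathbb R^n$, $n\ge4$, any error threshold strictly between the Bayes error and the error of the best constant classifier, and at least $d$ samples. Then the least criticality over all weights is $\Theta(d^{3/2})$. A single trained module attains this order exactly when it lies $\Theta(d^{3/4})$ layers below the output. A common noise level for all modules costs $\Omega(d^2/\log^2d)$, while residual blocks initialized to the identity add no cost.

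## 1 Introduction

A good complexity measure should tell us why one architecture generalizes better than another. Zhang, Bengio and Singer (2019) found that many layers of a trained network can be reset to their initial values with little harm. Chatterji, Neyshabur and Sedghi (2020), henceforth CNS, built a measure on this observation. They move each module back towards initialization, add Gaussian noise, and charge the remaining squared distance divided by the noise variance. They prove a PAC-Bayesian bound for the joint version of this measure, and find that a module-by-module version ranks architectures better than earlier measures do. They also suggest training networks to have low criticality.

We ask how far such training could go. A fully rewound module is free, so one might expect a deep network to solve an easy task at a cost independent of depth, by training a few modules and leaving the rest alone. For wide plain networks we show that this is impossible, and we find the exact order of the cost.

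Several limits of PAC-Bayesian analysis are known. Nagarajan and Kolter (2019) and Livni and Moran (2020) construct learning problems on which such bounds fail. Pitas (2020) gives empirical evidence against diagonal Gaussian posteriors. Picard-Weibel et al. (2025) show that a good bound needs a prior with enough mass on good predictors. Vashishtha (2026) argues that the noise tolerated by a given network shrinks rapidly with depth.

The closest result we know is due to Hayou et al. (2021). For the Gaussian-process limit of an unscaled residual network, the divergence of the Bayes posterior from the prior grows at least linearly with depth, and scaling the branches removes this growth. That statement concerns one posterior and one prior. To our knowledge, no matching bounds were known once the weights, rewinding coefficients and module-wise noise levels are all optimized.

Our tools are largely classical. The ReLU kernel and its power series come from Cho and Saul (2009) and Daniely, Frostig and Singer (2016). Its behaviour with depth, and the effect of noise on such recursions, were studied by Hayou, Doucet and Rousseau (2019) and Schoenholz et al. (2017). The wide limit adapts arguments of Jacot et al. (2018), Allen-Zhu et al. (2019), Arora et al. (2019), and Diaconis and Freedman (1984). Clerico et al. (2023) give a related Gaussian limit for stochastic networks. What we add is a pair of opposing constraints on the output noise, valid for all noise profiles at once, and a construction that meets both.

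Section 2 describes perturbed wide networks. Section 3 states the bounds, and Section 4 compares architectures. The main proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the operator norm. For $v\in\mathbb R^m$, let $\bar v$ be its mean and $\|v\|_\circ=\|Pv\|/\sqrt m$ its spread, where $P=I-\mathbf 1\mathbf 1^\top/m$. For power series, $\preceq$ means coefficientwise inequality. We identify a series $\Phi$ with the matrix $(\Phi(\langle x_i,x_j\rangle))_{ij}$ on the training inputs. This matrix is positive semidefinite when $\Phi\succeq0$.

## 2 Towards the least possible criticality

### 2.1 Setting

The network has $d$ modules, hidden width $N$ and a scalar output:
$$f_\Theta(x)=\theta_d\,\mathrm{ReLU}(\theta_{d-1}\cdots\mathrm{ReLU}(\theta_1x)).$$
Its initialization is $\theta_t^0=\varsigma_tA_t$, where the $A_t$ have independent standard Gaussian entries and $\varsigma_t^2=2/\text{fan-in}$ (He et al., 2015).

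The training set $S$ consists of $m$ independent draws from a distribution $D$ with labels $\pm1$. The training error $\mathcal L_S(f)$ is the fraction of $S$ with $yf(x)\le0$. We assume throughout that:

- the input has a bounded density on the unit sphere of $\mathbb R^n$, with $n\ge4$;
- the threshold $\epsilon$ lies strictly between the Bayes error and the error of the best constant classifier.

Given final weights $\Theta^F$, put $\theta_t^\alpha=(1-\alpha_t)\theta_t^0+\alpha_t\theta_t^F$. Let $U$ add independent $\mathcal N(0,\sigma_t^2I)$ noise to module $t$. The criticality in Corollary 3.3 of CNS is
$$\mu'_\epsilon(f_{\Theta^F})=\inf_{\alpha\in[0,1]^d,\ \sigma\in(0,1]^d}\Big\{\sum_t\frac{\alpha_t^2\|\theta_t^F-\theta_t^0\|^2}{\sigma_t^2}\ :\ \mathbb E_U\,\mathcal L_S(f_{\Theta^\alpha+U})\le\epsilon\Big\}.$$
We call the sum the *cost* of $(\Theta^F,\alpha,\sigma)$, and call the triple *feasible* if it meets the constraint.

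**Definition 2.1 (Least criticality).** For $T\subseteq[d]$, let $\mu^\star(T)$ be the infimum of the cost over feasible triples with $\alpha_t=0$ for all $t\notin T$. Let $\mu^\star=\mu^\star([d])=\inf_{\Theta^F}\mu'_\epsilon(f_{\Theta^F})$.

The triple may depend arbitrarily on the data and the initialization. A lower bound on $\mu^\star$ therefore covers every training algorithm.

### 2.2 The perturbed network at large width

Multiplying a module by a positive number does not change any prediction. We may therefore work with the normalized network
$$h_0=\sqrt N\,x,\qquad z_t=W_th_{t-1}/\sqrt N,\qquad h_t=\sqrt2\,\mathrm{ReLU}(z_t),\qquad f_W=z_d.$$
Let $F(W)\in\mathbb R^m$ list its outputs on $S$. Define $\omega_t\in[0,\pi/2]$ by $\tan\omega_t=\sigma_t/\varsigma_t$, and put $a_t=\cos\omega_t$ and $\tau_t=\sin\omega_t$. The perturbed network then has modules $W_t+\tau_tH_t$, where
$$W_t=a_tA_t+\tau_tG_t,\qquad H_t=\alpha_t(\theta_t^F-\theta_t^0)/\sigma_t,$$
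and $G$ is standard Gaussian noise. The cost is exactly $\|H\|^2$.

Let $\kappa(\cos\phi)=\cos\phi+(\sin\phi-\phi\cos\phi)/\pi$ be the ReLU kernel. It satisfies $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(r)=\frac12+\frac1\pi\arcsin r$, so $\kappa\succeq0$. For $\gamma\in[0,1]^d$, define
$$\rho_1=\gamma_1r,\qquad\rho_t=\gamma_t\,\kappa(\rho_{t-1}),\qquad\Psi(r;\gamma)=\rho_d.$$
With products of vectors taken coordinatewise, set
$$\Sigma=\Psi(\cdot\,;\mathbf 1),\qquad Q=\Psi(\cdot\,;a^2),\qquad K_T=\sum_{t\in T}\tau_t^2\,\partial_{\gamma_t}\Psi(\cdot\,;a^2),\qquad s^2=1-Q(1).$$
The last three depend on $\omega$.

The function $\Psi$ has nonnegative coefficients in all its variables. Moreover, $Q+\zeta K_T$ is the beginning of the expansion of $\Psi(\cdot\,;a^2+\zeta\tau^2\mathbf 1_T)$ in powers of $\zeta$. Taking $\zeta=1$ gives
$$Q\succeq0,\qquad K_T\succeq0,\qquad Q+K_T\preceq\Sigma,\qquad K_T(1)\le s^2.\tag{1}$$

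**Proposition 2.2.** *Fix $S$, $d$ and $R>0$, and let $N\to\infty$. There are vectors $\xi_\omega\in\mathbb R^m$ and linear maps $J_\omega$, determined by $A$, such that the following hold with probability tending to one over $A$, uniformly in $\omega,\omega'$ and $\|H\|\le R$.*

*(a) Given $A$, there is a coupling with $Z\sim\mathcal N(0,\Sigma-Q)$ under which, in probability,*
$$F(W+\tau H)=\xi_\omega+J_\omega H+Z+o(1).$$

*(b) The restriction $J_{\omega,T}$ to the modules in $T$ satisfies $J_{\omega,T}J_{\omega,T}^\top=K_T+o(1)$.*

*(c) We have $\xi_\omega=M_\omega A_d^\top$, where $M_\omega$ is determined by $A_1,\dots,A_{d-1}$ and takes at most $(2N^2)^d$ values as $\omega$ varies. Also $M_\omega M_{\omega'}^\top=\Psi(\cdot\,;aa')+O(N^{-1/3})$.*

Thus $s$ is the noise level at the output. A displacement of bounded cost shifts the output distribution, but cannot narrow it.

### 2.3 Where the exponent comes from

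Informally, a deep random ReLU network outputs almost the same number on every input, and this offset has order one. A useful classifier must cancel it. Cost $\mu$ moves the offset by at most $s\sqrt\mu$, so we need $\mu\gtrsim s^{-2}$.

The outputs must also vary across the sample by at least the common noise $s$. Cost $\mu$ creates a spread of at most about $\sqrt{\mu/d^3}$, so we need $\mu\gtrsim s^2d^3$. The two requirements balance at $s=d^{-3/4}$ and $\mu=d^{3/2}$.

## 3 Matching bounds on criticality

Fix $\delta\in(0,1)$. The positive constants $c,C,d_0$ depend only on $(D,\epsilon,\delta)$, and $c,C$ may change from line to line. **Each statement in Sections 3 and 4 assumes $m\ge d\ge d_0$ and $N\ge N_0(D,\epsilon,\delta,d,m)$, and holds with probability at least $1-\delta$ over $S$ and the initialization.** We claim no rate for $N_0$.

**Theorem 3.1.** $\ c\,d^{3/2}\le\mu^\star\le C\,d^{3/2}$.

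The exponent does not depend on the task. The upper bound needs only one trained module, and the next result says where it must be.

**Theorem 3.2.** *For each integer $g$ with $\log^2d\le g\le d/\log d$,*
$$c\,\big(d^2g^{-2/3}+g^2\big)\ \le\ \mu^\star(\{d-g\})\ \le\ C\,\big(d^2g^{-2/3}+g^2\big).$$
*For every other $g\in\{0,\dots,d-1\}$, we have $\mu^\star(\{d-g\})\ge c\,d^2/\log^2d$.*

The minimum occurs at $g\asymp d^{3/4}$. A module nearer the output has too little ability to separate inputs. A module further away has too little influence on the offset.

Earlier analyses, such as that of Neyshabur, Bhojanapalli and Srebro (2018), use one noise level throughout the network. The module-wise levels of CNS give a polynomial saving.

**Theorem 3.3.** *Every feasible triple with $\sigma_2=\dots=\sigma_d$ has cost at least $c\,d^2/\log^2d$.*

Finally, consider the bound in Theorem 3.2 of CNS. Write $k_t$ for the number of parameters in module $t$. Without its confidence and remainder terms, the bound is
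$$\mathbb E_U\,\mathcal L_S(f_{\Theta^\alpha+U})+\sqrt{\frac{\sum_tk_t\log(1+\|H_t\|^2/k_t)}{4(m-1)}}.\tag{2}$$

**Corollary 3.4.** *If $d\le m\le c\,d^{3/2}$, then (2) exceeds $\epsilon$ for all $\Theta^F$, $\alpha$ and $\sigma$.*

*Proof.* If the first term is at most $\epsilon$, then $\|H\|^2\ge\mu^\star$. We have $k_t\ge N$ and $k\log(1+v/k)\ge\frac12\min(v,k)$. So the numerator is at least $\frac12\min(\mu^\star,N)$, and the square root exceeds one by Theorem 3.1. ∎

## 4 Comparing architectures

The growth in Theorem 3.1 need not reflect any difference in generalization.

**Proposition 4.1.** *There are a plain network and a residual network, each of depth $d$, that compute the same function and have $\mu'_\epsilon\ge c\,d^{3/2}$ and $\mu'_\epsilon\le C$ respectively. The residual branches vanish at initialization, as in Fixup (Zhang, Dauphin and Ma, 2019).*

*Proof.* Start from the network of depth $d_0$ constructed in Appendix D. Its cost is at most $Cd_0^{3/2}$, and its perturbed error is strictly below $\epsilon$.

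For the plain network, insert $d-d_0$ hidden modules with Kaiming initialization and final value $I$. They preserve the nonnegative activations, and Theorem 3.1 applies.

For the residual network, insert residual blocks and leave them at initialization. They cost nothing. As their noise levels tend to zero, the outputs converge pointwise. The error indicator is upper semicontinuous, so sufficiently small positive levels are feasible. ∎

| Architecture and allowed choices | Least cost |
|---|---|
| Plain, unrestricted | $\Theta(d^{3/2})$ |
| Plain, one trained module, $\Theta(d^{3/4})$ layers below the output | $\Theta(d^{3/2})$ |
| Plain, only the first or only the last module trained | $\Omega(d^2/\log^2d)$ |
| Plain, common noise level | $\Omega(d^2/\log^2d)$ |
| Residual network of Proposition 4.1 | $O(1)$ |

## 5 Conclusion

Under the assumptions above, no training method or regularizer can bring the joint criticality of a wide plain network below order $d^{3/2}$, and this order is attained. The measure does favour identity-initialized residual networks, but it does so even when the two networks make identical predictions.

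Our results concern the joint measure in the generalization bound of CNS. They say nothing about the module-by-module measure in their experiments, or about narrow networks.

The proof also suggests a remedy. A scalar output bias, treated as a separate module, cancels the offset at only logarithmic cost in (2). This brings the numerator of (2) down to $O(d)$, as Remark D.1 shows.

# Appendix

Polynomials are dense in $L^2$ of the input distribution. Approximating twice the Bayes classifier gives a polynomial $p$ with $\Pr[yp(x)<1]<\epsilon$.

Let $\phi_{ij}=\arccos|\langle x_i,x_j\rangle|$. Since the density is bounded and $n\ge4$, we have $\mathbb E\,\phi_{12}^{-2}<\infty$. By the inequalities of Markov and Hoeffding, there is a constant $c_0>0$ such that, with probability at least $1-\delta/4$:

- **(S1)** $m^{-2}\sum_{i\ne j}\phi_{ij}^{-2}\le C$;
- **(S2)** each label has frequency at least $\epsilon+2c_0$;
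- **(S3)** at most a fraction $\epsilon-c_0$ of the sample has $y_ip(x_i)<1$.

We fix such a sample and let $N\to\infty$. Fatou's lemma over $S$ then gives the probability statements of Section 3.

## A Kernel estimates

**Lemma A.1.** *For $0<\phi\le\pi/2$, let $\phi^+=\arccos\kappa(\cos\phi)$. Then $c\le1/\phi^+-1/\phi\le C$. For $t\ge1$,*
$$1-\kappa^{\circ t}(0)\le Ct^{-2},\qquad(\kappa^{\circ t})'(\cos\phi)\asymp(1+t\phi)^{-3}.$$

*Proof.* We have $0<\phi^+<\phi$ and $\phi^+=\phi-\phi^2/(3\pi)+O(\phi^3)$. Thus $1/\phi^+-1/\phi$ extends to a positive continuous function on $[0,\pi/2]$. This proves the first claim, and shows that the $t$-th iterate of $\phi$ has order $\phi/(1+t\phi)$. The second claim follows.

Next,
$$\log\kappa'(\cos\phi)=\log(1-\phi/\pi)=3\log(\phi^+/\phi)+O(\phi^2).$$
Sum this along the orbit. The main terms telescope, and the errors have a bounded sum. ∎

Write $\lambda(\Phi)=\|P\Phi P\|_2/m$.

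**Lemma A.2.** *The following hold for every $\omega$ and every $1\le g<d$.*

*(a) If $0\preceq\Phi\preceq\Sigma$, then $\lambda(\Phi)\le Cd^{-3}$ and $\operatorname{tr}(P\Phi P)/m\le Cd^{-2}$.*

*(b) If $T\subseteq\{d-g,\dots,d\}$, then $\lambda(K_T)\le Cg(s+1/d)\,d^{-3}$.*

*(c) If $T\subseteq[d-g]$, then $K_T(1)\le Cg^{-2}$.*

*(d) If $\tau_2=\dots=\tau_d=\tau>0$, then $s\le C(\tau^{2/3}+1/d)$ and $\lambda(K_T)\le4\exp(-cd\tau^{2/3})$.*

*Proof.* (a) Subtracting $\Phi(0)$ from every entry does not change $P\Phi P$. Also
$$|\Phi(r)-\Phi(0)|\le\Phi(|r|)-\Phi(0)\le\Sigma(|r|)-\Sigma(0).$$
By Lemma A.1, the right side is at most $Cd^{-2}$, which gives the trace bound. For $|r|=\cos\phi$, it is also at most
$$C\int_\phi^{\pi/2}d^{-3}v^{-3}\sin v\,\mathrm dv\le Cd^{-3}/\phi.$$
Bound the diagonal part by its largest entry and the off-diagonal part by its Frobenius norm. With (S1), this gives $\lambda(\Phi)\le C/(md^2)+Cd^{-3}$. Now use $m\ge d$.

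(b) Put $\tilde s=s+1/d$. By (1) and (a), we may assume that $g\tilde s$ is below a small constant. Fix $r\in[0,1)$, run the recursion with $\gamma=a^2+\zeta\tau^2\mathbf 1_T$, and let $\phi_t=\arccos\rho_t$ at $\zeta=0$.

Since $1-Q(r)\le s^2+Cd^{-2}$, we have $\phi_d\le C\tilde s$. Since $\rho_{t+1}\le\kappa(\rho_t)$, Lemma A.1 gives $1/\phi_{t+1}\le1/\phi_t+C$. Hence $\phi_t\le2\phi_d\le C\tilde s$ for all $t\ge d-g$.

For these $t$, we have $\tau_t^2\le1-\rho_t\le\phi_t^2$. Convexity in $\zeta$ gives $\partial_\zeta\rho_t\le1-\rho_t\le\phi_t^2$ at $\zeta=0$. Also $\kappa''(\rho_t)/\kappa'(\rho_t)\le C/\phi_t$. Differentiating $\partial_r\Psi=\prod_t\gamma_t\prod_{t<d}\kappa'(\rho_t)$ in $\zeta$ now yields
$$K_T'(r)=Q'(r)\Big[\sum_{t\in T}\frac{\tau_t^2}{a_t^2}+\sum_{t=d-g}^{d-1}\frac{\kappa''(\rho_t)}{\kappa'(\rho_t)}\,\partial_\zeta\rho_t\Big]\le Cg\tilde s\,\Sigma'(r).$$
Integrate in $r$ and repeat the proof of (a).

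(c) By convexity, $K_T(1)\le\Psi(1;a^2+\tau^2\mathbf 1_T)-\Psi(1;a^2)$. Both terms are values on $[0,1]$ of the same map $\chi:\rho_{d-g}\mapsto\rho_d$, and $0\preceq\chi\preceq\kappa^{\circ g}$. Their difference is at most
$$\chi(1)-\chi(0)\le1-\kappa^{\circ g}(0)\le Cg^{-2}.\tag{3}$$

(d) On $[0,1]$ we have $\kappa(\rho)-\rho\ge c(1-\rho)^{3/2}$. So a fixed point $\rho_*\in[0,1]$ of $(1-v)\kappa$, for $0<v\le1$, satisfies $1-\rho_*\le Cv^{2/3}$. Take $v=\tau^2$ and use (3) with $g=d-1$. This gives $|Q(1)-\rho_*|\le Cd^{-2}$, and the bound on $s$ follows.

Now take $v=\tau^2/2$. The map $(1-v)\kappa$ is increasing and convex on $[0,1]$. Every chord through its fixed point therefore has slope at most that of the chord ending at $1$, namely
$$q=1-\frac{v}{1-\rho_*}\le1-c\tau^{2/3}.$$
Thus $\Phi=\Psi(\cdot\,;(1-\tau_t^2/2)_t)$ satisfies $\Phi(1)-\Phi(0)\le2q^{d-1}$. The expansion in $\zeta$ at $\zeta=1/2$ gives $K_T\preceq2\Phi$. Hence $\lambda(K_T)\le K_T(1)-K_T(0)\le4q^{d-1}$. ∎

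## B Proof of Proposition 2.2

In this appendix, implied constants may depend on $S$, $d$ and $R$. An event is *overwhelming* if its failure probability decays faster than every power of $N$.

**Lemma B.1.** *Let $W,W'$ be standard Gaussian weights. Suppose corresponding entries form independent Gaussian pairs, with correlation $\gamma_t$ in module $t$. Run them on unit inputs $x,x'$ with $r=\langle x,x'\rangle$. The following events are overwhelming, uniformly in $\gamma\in[0,1]^d$:*

*(i) $\langle h_t,h_t'\rangle/N=\kappa(\rho_t)+O(N^{-1/3})$ for $1\le t<d$;*

*(ii) $\langle\nabla_tf_W(x),\nabla_tf_{W'}(x')\rangle=\partial_{\gamma_t}\Psi(r;\gamma)+O(N^{-1/6})$ for all $t$;*

*(iii) $f_{W+\Delta}(x)=f_W(x)+\langle\nabla f_W(x),\Delta\rangle+O(N^{-1/7})$ for all $\|\Delta\|\le R$.*

*Proof.* All estimates below are overwhelming. In particular, $\|W_t\|_2=O(\sqrt N)$.

(i) Given the earlier layers, the coordinates of $(z_t,z_t')$ are independent Gaussian pairs. Bernstein's inequality and the Lipschitz continuity of $\kappa$ give (i) by induction, together with $\|h_t\|^2/N=1+O(N^{-1/3})$.

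Let $D_t=\sqrt2\operatorname{diag}(\mathbf 1[z_t>0])$. Since $\kappa'$ is $\frac12$-Hölder, the same argument gives
$$\operatorname{tr}(D_tD_t')/N=\kappa'(\rho_t)+O(N^{-1/6}).$$
It also shows that only $O(N^{2/3})$ coordinates of $z_t$ have magnitude at most $N^{-1/3}$.

(ii) Define $b_d=\sqrt N$ and $b_t=D_tW_{t+1}^\top b_{t+1}/\sqrt N$. Then $\nabla_tf=b_th_{t-1}^\top/N$.

For $t<d$, the vector $b_t$ is the image of $W_d^\top$ under a matrix of operator norm $O(1)$ that is determined by the hidden modules. So any vector $v$ determined by the hidden modules of the two networks satisfies
$$|\langle b_t,v\rangle|=O(\log N)\,\|v\|.\tag{4}$$

Let $t\le d-2$, and let $\Pi$ project onto the span of $h_t,h_t'$. By (4), $\|\Pi W_{t+1}^\top b_{t+1}\|/\sqrt N=O(\log N)$, and likewise for the second network.

Neither the forward passes nor $b_{t+1},b_{t+1}'$ use the pair $(W_{t+1}\Pi^\perp,W_{t+1}'\Pi^\perp)$. Condition on everything except this pair. Up to errors of norm $O(\log N)$, the vectors $W_{t+1}^\top b_{t+1}/\sqrt N$ and $W_{t+1}'^\top b_{t+1}'/\sqrt N$ then have independent Gaussian coordinate pairs. Their variances are bounded, and their covariance is $\gamma_{t+1}\langle b_{t+1},b_{t+1}'\rangle/N$. Bernstein's inequality gives
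$$\langle b_t,b_t'\rangle/N=\kappa'(\rho_t)\,\gamma_{t+1}\,\langle b_{t+1},b_{t+1}'\rangle/N+O(N^{-1/6}).$$
For $t=d-1$, the same identity follows directly from Bernstein's inequality. Iterating and using (i) produces the chain-rule formula for $\partial_{\gamma_t}\Psi$.

(iii) Mark the quantities for $W+\Delta$ with tildes. By induction, $\|\tilde z_t-z_t\|=O(1)$. Only $O(N^{2/3})$ coordinates can move by more than $N^{-1/3}$, so only $O(N^{2/3})$ change sign. Hence
$$\tilde h_t-h_t=D_t(\tilde z_t-z_t)+e_t,\qquad\|e_t\|_1=O(N^{1/3}).$$
Unrolling the layers shows that the linearization error is exactly
$$\frac1N\sum_{t=1}^{d-1}\big\langle b_{t+1},\ W_{t+1}e_t+\Delta_{t+1}(\tilde h_t-h_t)\big\rangle.$$
We have $\|W_{t+1}^\top b_{t+1}\|_\infty=O(\sqrt N\log N)$, by (4) when $t<d-1$ and directly when $t=d-1$. The two terms therefore contribute $O(N^{-1/6}\log N)$ and $O(N^{-1/2})$. ∎

*Proof of Proposition 2.2.* Round each $\omega_t$ down to a multiple of $N^{-2}$. When all $\|A_t\|_2$ and $\|G_t\|_2$ are $O(\sqrt N)$, this changes $F(W+\tau H)$ by $o(1)$. The function $\Psi$ is $1$-Lipschitz in each $\gamma_t$, and $K_T$ is uniformly continuous in $\omega$. It thus suffices to treat the at most $(2N^2)^d$ grid points.

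Let $v_i=h_{d-1}(x_i)/\sqrt N$. Define the $i$-th rows of $M_\omega$ and $J_\omega$ to be $a_d\,\mathbb E_Gv_i$ and $\mathbb E_G\nabla_Gf_W(x_i)$.

Two networks with the same $A$ and independent noise have correlations $\gamma=aa'$. The quantities in (i) and (ii) have moments bounded by powers of $N$. By Markov's inequality and a union bound over the grid, it is therefore overwhelming over $A$ that (i) and (ii) hold in conditional $L^2$, and that (iii) holds with conditional probability $1-o(1)$. Taking conditional expectations proves (b) and (c).

For independent copies $X,X'$ of a random vector,
$$\|\operatorname{Cov}X\|_2^2\le\mathbb E\langle X-\mathbb EX,X'-\mathbb EX\rangle^2\le\operatorname{Var}\langle X,X'\rangle.$$
Given $A$, it follows that
$$\|\operatorname{Cov}v_i\|_2=O(N^{-1/3}),\qquad\|\operatorname{Cov}\nabla_Gf_W(x_i)\|_2=O(N^{-1/6}).$$
The second estimate and (iii) give $F(W+\tau H)=F(W)+J_\omega H+o(1)$ in probability, uniformly in $\|H\|\le R$.

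It remains to find the law of $F(W)-\xi_\omega$. Its $i$-th coordinate is $a_dA_d(v_i-\mathbb E_Gv_i)+\tau_dG_dv_i$. For a bounded Lipschitz test function $\psi$, the first covariance estimate shows that $\mathbb E_G\,\psi(F(W)-\xi_\omega)$ is $O(N^{-1/6})$-Lipschitz in $A_d$. By Gaussian concentration, it is overwhelmingly within $N^{-1/7}$ of its average over $A_d$.

Given the hidden modules, $F(W)-\xi_\omega$ is a centered Gaussian vector in $(A_d,G_d)$, with covariance
$$a_d^2\langle v_i-\mathbb E_Gv_i,\,v_j-\mathbb E_Gv_j\rangle+\tau_d^2\langle v_i,v_j\rangle.$$
By (i), this tends to $(\Sigma-Q)_{ij}$. So each test function converges uniformly over the grid. The limiting Gaussian laws form a compact family on $\mathbb R^m$, so the convergence is uniform in the Prokhorov metric. This yields the coupling in (a). ∎

## C Proof of the lower bounds

The noise levels may be chosen after seeing the initialization. We first show that this freedom has little effect on $\xi_\omega$.

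**Lemma C.1.** *With probability at least $1-\delta/4-o(1)$, we have $|\bar\xi_0|\ge c$ and, for all $\omega$,*
$$\|\xi_\omega\|_\circ\le\frac{C\sqrt{\log d}}d,\qquad|\bar\xi_\omega-\bar\xi_0|\le C(s+1/d)\sqrt{d\log d}.$$

*Proof.* Condition on hidden modules for which Proposition 2.2(c) holds. Then $\xi_\omega$ is a Gaussian process. The variance of $\bar\xi_0$ is $1-O(d^{-2})+o(1)$, so $|\bar\xi_0|\ge c$ except with probability $\delta/8$.

Corresponding rows of $M_\omega$ and $M_{\omega'}$ have squared distance at most $2\|\omega-\omega'\|_1+O(N^{-1/3})$. For large $N$, each row therefore has metric entropy at most $Cd\log(2d/u)$ at every scale $u\le1$. For $u\ge N^{-1/7}$ this follows by discretizing $\omega$. For smaller $u$ it follows from the count $(2N^2)^d$.

Choose a net of size $e^{Cd\log d}$, with a projection $\pi$ onto it that moves every row by at most $d^{-5}$. Dudley's inequality and Gaussian concentration give, for each $i$,
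$$\mathbb E\sup_\omega|\xi_{\omega,i}-\xi_{\pi(\omega),i}|^2\le Cd^{-9}\log d.$$
Average over $i$ and apply Markov's inequality. Except with probability $O(1/d)$, we get $\sup_\omega\|\xi_\omega-\xi_{\pi(\omega)}\|/\sqrt m\le d^{-3}$.

On the net, Gaussian concentration and a union bound give, again except with probability $O(1/d)$,
$$\|\xi_\omega\|_\circ\le\sqrt{\operatorname{tr}(PQP)/m}+C\sqrt{\lambda(Q)\,d\log d}+o(1).$$
Lemma A.2(a) bounds this by $C\sqrt{\log d}/d$.

Up to $o(1)$, each coordinate of $\xi_\omega-\xi_0$ has variance
$$\Psi(1;a^2)+1-2\Psi(1;a)\le1-\Psi(1;a^2)=s^2.$$
So $\bar\xi_{\pi(\omega)}-\bar\xi_0$ has standard deviation at most $s+d^{-5}+o(1)$. A second union bound over the net completes the proof. ∎

We now prove the two constraints described in Section 2.3. We work on the events of Lemma C.1 and of Proposition 2.2 with $R=d$.

**Lemma C.2.** *There is a constant $c_1>0$ with the following property. Suppose a feasible triple has $H$ supported on $T$ and cost $\mu\le c_1d^2/\log d$. Then $s\ge1/d$ and*
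$$\frac c\mu\ \le\ K_T(1)\ \le\ s^2\ \le\ C\mu\,\lambda(K_T).\tag{5}$$

*Proof.* Write $F=F(W+\tau H)$ and $\eta^2=d^{-2}\log d+\mu\lambda(K_T)$.

*Feasibility keeps the mean output small.* Suppose $|\bar F|>\|F\|_\circ/\sqrt{c_0}$. By Chebyshev's inequality, all but a fraction $c_0$ of the outputs have the sign of $\bar F$. By (S2), the error is then at least $\epsilon+c_0$. Feasibility therefore implies
$$\Pr_G\big[\,|\bar F|\le\|F\|_\circ/\sqrt{c_0}\,\big]\ge c_0.$$
The three terms in Proposition 2.2(a) satisfy
$$\|\xi_\omega\|_\circ\le C\eta,\qquad\|J_\omega H\|_\circ\le\eta+o(1),\qquad\mathbb E\|Z\|_\circ^2\le Cd^{-2},$$
by Lemma C.1, Proposition 2.2(b) and Lemma A.2(a) respectively. By Markov's inequality, the Gaussian variable $\bar\xi_\omega+\overline{J_\omega H}+\bar Z$ lies in $[-C\eta,C\eta]$ with probability at least $c_0/2$.

Its standard deviation is therefore at most $C\eta$, and then so is the magnitude of its mean. Since $s^2=\operatorname{Var}\bar Z+\mathbb E\|Z\|_\circ^2$, we obtain
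$$s\le C\eta,\qquad|\bar\xi_\omega+\overline{J_\omega H}|\le C\eta.\tag{6}$$

*The displacement must cancel the offset.* Each row of $J_{\omega,T}$ has squared norm $K_T(1)+o(1)$. Together with (6) and Lemma C.1, this gives
$$c\le|\bar\xi_0|\le C\eta\sqrt{d\log d}+\sqrt{\mu K_T(1)}+o(1).$$
By Lemma A.2(a), $\eta^2d\log d\le(\log^2d)/d+Cc_1$. For small $c_1$ and large $d$, the first term on the right can be absorbed. Hence $\mu K_T(1)\ge c$, with $c$ independent of $c_1$.

By (1), we now have $s^2\ge c/\mu\ge(c/c_1)\,d^{-2}\log d$. Decreasing $c_1$ ensures $s\ge1/d$. It also lets us absorb the term $d^{-2}\log d$ in the inequality $s^2\le C\eta^2$. This proves (5). ∎

*Lower bound in Theorem 3.1.* If $\mu>c_1d^2/\log d$, there is nothing to prove. Otherwise (5) and Lemma A.2(a) give $c/\mu\le C\mu d^{-3}$. ∎

*Lower bounds in Theorem 3.2.* Let $T=\{d-g\}$ with $g\ge1$, and suppose $\mu\le c_1d^2/\log d$. Lemma A.2(c) and (5) give $\mu\ge cg^2$.

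Lemma A.2(b) and (5) give $s^2\le C\mu gs\,d^{-3}$. Since $s\ge c\mu^{-1/2}$, we get $\mu\ge cd^2g^{-2/3}$. In all cases, then,
$$\mu^\star(\{d-g\})\ge c\min\{d^2/\log d,\ d^2g^{-2/3}+g^2\}.$$
This implies both assertions for $g\ge1$. For the output module, Lemma A.2(b) with $g=1$ gives $\mu^\star(\{d\})\ge cd^2/\log d$ in the same way. ∎

*Proof of Theorem 3.3.* Modules $2,\dots,d$ have the same fan-in, so they share one value $\tau$. Suppose $\mu\le d^2/(B\log d)^2$ for a large constant $B$. Then (5) gives $s\ge cB(\log d)/d$.

By Lemma A.2(d), $\tau^{2/3}\ge cB(\log d)/d$. So $\lambda(K_{[d]})\le4d^{-10}$ when $B$ is large enough. Now (5) gives $d^{-2}\le s^2\le Cd^{-8}$, a contradiction. ∎

## D Proof of the upper bounds

Let $1\le g\le d/2$, $t=d-g$ and $1/d\le\tau\le1/(2g)$. Give module $t$ the level $\tau_t=\tau$. Rewind all other modules fully, and give them positive levels $\omega_j\to0$ as $N\to\infty$. By the uniformity in Proposition 2.2, we may compute the kernels with those levels equal to zero.

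Then $s\le\tau$, since $\kappa$ is $1$-Lipschitz. The kernel $K=K_{\{t\}}$ is
$$K(r)=\tau^2\,\kappa^{\circ(t-1)}(r)\prod_{j=t}^{d-1}\kappa'(\rho_j),\qquad\rho_t=(1-\tau^2)\,\kappa^{\circ(t-1)}(r),\qquad\rho_{j+1}=\kappa(\rho_j).$$

**The coefficients of $K$.** At $r=0$, Lemma A.1 gives $\arccos\rho_j\le C\tau$ for all $j\ge t$. Every subproduct of the $g$ factors $\kappa'(\rho_j)$ is thus at least $e^{-Cg\tau}\ge c$.

With Lemma A.1 again, this gives $\rho_j'(0)\ge cd^{-3}$. Also $\kappa''(\rho_j)=1/(\pi\sqrt{1-\rho_j^2})\ge c/\tau$. Therefore
$$K(0)\ge c\tau^2,\qquad K'(0)\ge K(0)\sum_{j=t}^{d-1}\kappa''(\rho_j)\,\rho_j'(0)\ge c\,g\tau\,d^{-3}.\tag{7}$$

Let $\nu=\kappa\circ\kappa$. All its coefficients $\nu_l$ are positive, because $\kappa$ has positive coefficients in degree one and in every even degree. We can write $K=\Xi\circ\nu$ with $\Xi\succeq0$. Expanding $\Xi$ about $\nu(0)$ shows that the coefficients of $K$ satisfy
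$$K_l\ge\Xi'(\nu(0))\,\nu_l=K'(0)\,\nu_l/\nu_1\qquad(l\ge1).$$
Since $g\tau d^{-3}\le\tau^2$, (7) gives $K_l\ge c\,g\tau d^{-3}$ for all $0\le l\le\deg p$.

**The displacement.** Write $\xi=\xi_\omega$. By Lemma A.2(a) and Markov's inequality, $|\bar\xi|\le C$ and $\|\xi\|_\circ\le C/d$ with probability at least $1-\delta/4-o(1)$. For a large constant $B$, we aim at the output shift
$$u_i=-\bar\xi+B\tau\,p(x_i).$$

Write $p(x)=\sum_l\langle p_l,x^{\otimes l}\rangle$. The kernel $K$ has the feature map $(\sqrt{K_l}\,x^{\otimes l})_l$. In this feature space, the function $-\bar\xi+B\tau p$ has a representative of squared norm at most
$$\frac{2\bar\xi^{\,2}}{K(0)}+2B^2\tau^2\sum_l\frac{\|p_l\|^2}{K_l}\ \le\ C\Big(\frac1{\tau^2}+\frac{\tau d^3}g\Big).\tag{8}$$
So $u=K\beta$ with $\beta=K^+u$, where $K^+$ is the pseudoinverse, and $\beta^\top K\beta$ obeys the same bound. The vector $\beta$ stays bounded as $N\to\infty$.

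Set $H_t=J_{\omega,\{t\}}^\top\beta$, $\theta_t^F=\theta_t^0+\sigma_tH_t$ and $\alpha_t=1$. By Proposition 2.2(b), $J_\omega H=u+o(1)$, and the cost is $\beta^\top K\beta+o(1)$. All noise levels are below one for large $N$.

**Feasibility.** By Proposition 2.2(a),
$$y_iF_i=B\tau\,y_ip(x_i)+y_i(\xi_i-\bar\xi+Z_i)+o(1).$$
Averaged over $i$ and the noise, the second term has mean square $\|\xi\|_\circ^2+s^2\le C\tau^2$, with $C$ independent of $B$. By (S3) and Chebyshev's inequality, the expected error is at most $\epsilon-c_0+C/B^2+o(1)$. This is strictly below $\epsilon$ for a large constant $B$.

**The noise level.** Choose $\tau=\min\{g^{1/3}/d,\ 1/(2g)\}$. Then (8) is at most $C(d^2g^{-2/3}+g^2)$, which proves the upper bound in Theorem 3.2. Taking $g=\lceil d^{3/4}\rceil$ proves the upper bound in Theorem 3.1. ∎

**Remark D.1.** Add a scalar output bias, initialized at zero, as a separate module. In the normalized network, give it mean $-\bar\xi$ and noise level $1/d$. It contributes $\log(1+d^2\bar\xi^{\,2})=O(\log d)$ to the numerator of (2), and it removes the term $\tau^{-2}$ from (8). With $g=\lfloor d/2\rfloor$ and $\tau=1/d$, the same feasibility argument applies and the numerator is $O(d)$.
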